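# The Cost of Restricting the Applicability Condition in the Formal System λδ

Claude

*Autonomous unpublished manuscript*

**Abstract.** The formal system λδ accepts an application when some iterated type of its function part converts to a suitable abstraction. The restricted condition, modelled on Pure Type Systems, allows only one iteration. Guidi conjectured that η-expansion always bridges the two conditions.

We prove this conjecture for λδ version 2A and determine its cost. Size counts constructors, and the types of the new binders may be arbitrary terms of λδ. Every valid closure of size $n$ has an η-equivalent formulation of size $O(n^5)$ that is valid in the restricted sense, and some closures need size $\Omega(n^5)$. If only the βη-normal form must be kept, the worst-case size is $\Theta(n^3)$. We also give an uninhabited type all of whose restricted formulations are inhabited.

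## 1 Introduction

The system λδ of [Gui14] is a calculus in the Automath tradition: the type of an abstraction is an abstraction, and any term may serve as a type. An application $T\,V$ is valid if the type of $T$, iterated $m$ times for some $m$, converts to an abstraction whose domain is the type of $V$. This is the *extended* applicability condition. The *restricted* one stops at $m=1$. In the environment
$$v:\star,\qquad y:\lambda c{:}\star.\star,\qquad x:y,$$
the term $x\,v$ needs $m=2$. It needs only $m=1$ once the type of $x$ is expanded to $\lambda c{:}\star.\,y\,c$.

Section 4 of [Gui14] conjectures that every valid closure is η-equivalent to one valid in the restricted sense. The evidence is the Automath text of Landau's *Grundlagen*, which a few expansions repair [Bro11, Gui15]. The conjecture returns, still unproved, in Appendix A.4 of [Gui21]. There it is worded with the target $m=0$, which cannot hold literally, since every η-expansion of $y\,v$ still applies the declared variable $y$. We follow the original wording.

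The conjecture meets two obstacles. Conversion in λδ does not include η, so expanding one type breaks the conversions in which it takes part. Moreover, each new binder needs a type, which must be repaired in turn. With declarations $y_{j+1}:\lambda a{:}y_j.\lambda b{:}y_j.\star$, the obvious recursion doubles the size at every level. The closest general result known to us is the existence of η-long normal forms in the λ-cube [DHW93], where conversion does include η.

The main contributions of this article are the following.

- The conjecture holds, with formulations of size $O(n^5)$. If the term may also be changed by conversion, size $O(n^3)$ suffices (Theorem 4). Both constructions use the abbreviations of λδ.
- Both exponents are optimal (Theorem 8). The hard closures are normal and use one sort, whereas their formulations may use all of λδ.
- No repair of either kind preserves the emptiness of types in general (Theorem 9).

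The lower bounds rest on Theorem 7. Each subterm has a fixed degree, and this limits how much abbreviations and redexes of any order can share.

Section 2 contains the definitions, Section 3 the propositions, and Section 4 our conclusions. The symbol ∎ closes a proof.

## 2 Definitions

### 2.1 Language, Reduction and Static Types

We use named variables and write the function before its argument.

**Definition 1 (terms and closures).** Terms are sorts, variables, abbreviations, abstractions, applications and type annotations:
$$T,U,V,W ::= \star k \mid x \mid \delta x{=}V.T \mid \lambda x{:}W.T \mid T\,V \mid ©W.T .$$
We write $\star$ for $\star0$. An *environment* $L$ is a list of definitions $x=V$ and declarations $x:W$. A *closure* is a pair $\langle L,T\rangle$, and $L.T$ is the term obtained by turning the entries of $L$ into binders. The environment of a subterm includes the binders in whose scope it lies.

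The terms $W$ in abstractions, declarations and annotations are the *expected types*. The *size* of a closure is the number of constructors of $L.T$, a sort or a variable counting as one.

**Definition 2 (reduction).** Reduction in $L$ is generated, in all positions, by
$$(\lambda x{:}W.T)\,V\to T[V/x],\qquad \delta x{=}V.T\to T[V/x],\qquad ©W.T\to T,$$
and by $x\to V$ if $L$ contains $x=V$. We write $\equiv$ for conversion and $\mathrm{nf}(T)$ for the normal form.

Each step is a nonempty sequence of the smaller steps of [Gui14]. The normal forms are the same, so conversion between valid terms is the same too.

**Definition 3 (static type, arity, degree).** Fix a function $h$ with $k<h(k)$. The *static type* $\tau(T)$ of [Gui14] satisfies
$$\tau(\star k)=\star h(k),\qquad \tau(T\,V)=\tau(T)\,V,\qquad \tau(©W.T)=\tau(T),$$
$$\tau(\lambda x{:}W.T)=\lambda x{:}W.\tau(T),\qquad \tau(\delta x{=}V.T)=\delta x{=}V.\tau(T).$$
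For $x=V$ we have $\tau(x)=\tau(V)$. For $x:W$ we have $\tau(x)\equiv W$, with equality when $W$ is normal.

*Arities* are simple types over a base $o$. A sort has arity $o$, and a variable has the arity of the term in its entry. Abstractions and applications follow the rules of simple typing. Abbreviations and annotations have the arity of their body.

The *head* of a term is the sort or declared variable reached by following function parts, bodies and definitions. Since $h$ has no cycles, we can fix an integer-valued $\ell$ with $\ell(0)=0$ and $\ell(h(k))=\ell(k)-1$. The *degree* of a term is that of its head, where $\deg\star k=\ell(k)$ and $\deg x=\deg W+1$ for $x:W$.

### 2.2 Validity

**Definition 4 (extended and restricted validity).** A closure $\langle L,T\rangle$ is *valid* if $L.T$ is closed and its subterms satisfy these conditions in their environments:

1. for each annotation $©W.B$, we have $\tau(B)\equiv W$;
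2. for each application $B\,V$, there are $m,W,U$ with $\tau^m(B)\equiv\lambda x{:}W.U$ and $\tau(V)\equiv W$.

It is *r-valid* if one can always take $m\le1$.

By Theorem 1 below, if $m=0$ works then so does $m=1$. In [Gui14], entries to which $T$ does not hereditarily refer are not checked. They can be left untouched in our upper bounds, and our examples have none.

The stratified validity of [Gui14], here called *$g$-validity*, computes degrees from a natural-valued function $g$ in place of $\ell$. It adds two guards: arguments and annotated terms have positive degree, and $m$ is at most the degree of $B$. For any finite set of valid closures, the guards hold with $g=\max(0,\ell+C)$ and $C$ large. Thus "valid" means "$g$-valid for some $g$".

**Definition 5 (typed substitution).** A substitution $\rho$ is *typed* for an environment $K$ if it maps each declared $x:W$ to a valid term with $\tau(\rho x)\equiv W\rho$, and each defined $x=V$ to $V\rho$.

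### 2.3 Formulations

An *η-contraction* replaces $\lambda a{:}A.\,T\,a$ by $T$, where $a$ is not free in $T$ and $A$ is arbitrary. We write $T\Rightarrow S$ for zero or more contractions. Contraction preserves arities. It is terminating and locally confluent, so two terms are *η-equivalent* exactly when they have the same η-normal form. The η-normal form of a normal term is normal.

**Definition 6 (formulations).** An *η-formulation* of a closure replaces its term, and the term in each entry, by an η-equivalent one. A *βη-formulation* of a valid closed term $M$ is a valid closed term whose normal form is η-equivalent to $\mathrm{nf}(M)$.

### 2.4 Kinds and Expansions

**Definition 7 (kind and completion).** Let $T$ be valid. For large $m$, the term $\mathrm{nf}(\tau^mT)$ has the form $\lambda\vec a{:}\vec D.\star k$, with $\vec D$ independent of $m$ (Theorem 2). The *kind* and the *completion* of $T$ are
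$$\kappa(T)=\lambda\vec a{:}\vec D.\star,\qquad \eta(T)=\lambda\vec a{:}\vec D.\,T\,\vec a .$$
The term $T$ is *long* if $T\equiv\eta(T)$.

**Definition 8 (expansion).** An *expansion* of a closure is a valid closure obtained by replacing, from the inside out, each expected type $W$ by a term
$$\widehat W=\lambda\vec a{:}\vec D.\,W'\,\vec a .$$
Here $W'$ results from the replacements inside $W$, the variables $\vec a$ are not free in $W'$, and $W'\vec a$ has arity $o$. The *inserted types* $\vec D$ are otherwise arbitrary. Primes denote counterparts in an expansion.

### 2.5 The Hard Closures

Write $\mathrm{ch}(x,W)$ for the *chain* of declarations $x_0{:}W,\ x_1{:}x_0,\ \dots,\ x_n{:}x_{n-1}$, and $v^n$ for $n$ arguments equal to $v$.

**Definition 9 (hard closures).** For $n\ge1$ put
$$\begin{aligned}
H&=\lambda c_1{:}\star\dots\lambda c_n{:}\star.\,\star, &\qquad E&=\lambda\,\mathrm{ch}(a,H).\ a_n\,v^n,\\
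F&=\lambda\,\mathrm{ch}(y,E).\ y_n\,u_0\dots u_n, & G&=q\,F,
\end{aligned}$$
$$\begin{aligned}
K_n&=\ v{:}\star,\ \ \mathrm{ch}(u,H),\ \ q:\lambda f{:}\tau(F).\star,\\
L_n&=\ K_n,\ \ z:\lambda e{:}\star.\lambda b_1{:}e\dots\lambda b_n{:}e.\star,\ \ w{:}G,\ \ \mathrm{ch}(x,\,z\,G).
\end{aligned}$$
The *hard term* is $M_n=K_n.G$, and the *hard closure* is $\langle L_n,\ x_n\,w^n\rangle$.

Both have size $O(n)$ and are normal and η-normal. Their validity follows from Theorem 2(2), since
$$\kappa(a_j)=H,\qquad \kappa(y_d)=\lambda\,\mathrm{ch}(a,H).\star,\qquad \kappa(x_i)=\lambda b_1{:}G\dots\lambda b_n{:}G.\star .$$

## 3 Propositions

### 3.1 Results on Validity

We import the following facts.

**Theorem 1 (Guidi).**

1. *(normalization)* Reduction is confluent, and valid terms are strongly normalizing and have an arity.
2. *(preservation by reduction)* Reducing the term or the entries of a valid closure preserves its validity, the arity and degree of its term $T$, and each $\tau^m(T)$ up to conversion.
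3. *(preservation by static type)* If $T$ is valid, then $\tau(T)$ is valid, with the same arity and with degree one less.
4. *(very big tree theorem)* Fix $g$. The following moves preserve $g$-validity, and no infinite sequence of them starts from a $g$-valid closure: a reduction step, passing to a proper subterm in its environment, and applying $\tau$ to a term of positive $g$-degree.

These are proved in Sections 3.1–3.8 of [Gui14]. For Clauses (1)–(3), take $g=\max(0,\ell+C)$ with $C$ large.

**Theorem 2 (kinds and substitution).** Let $T$ and $V$ be valid.

1. *(kinds)* The kind $\kappa(T)$ is well defined and valid. It is unchanged by $\tau$ and by conversion between valid terms. Up to conversion, $\kappa$ commutes with abstraction and abbreviation.
2. *(applicability)* $T\,V$ is valid iff $\kappa(T)=\lambda x{:}W.U$ with $\tau(V)\equiv W$. In that case $\kappa(T\,V)\equiv\kappa(T)\,V$.
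3. *(completion)* $\eta(T)$ is valid and long, and has the kind of $T$. Up to conversion, $\eta$ respects conversion and commutes with abstraction, abbreviation and valid application. In an expansion, $\widehat W\equiv\eta(W')$.
4. *(replacement)* Replacing a subterm of a valid closure by a convertible valid term preserves validity.
5. *(substitution)* If $\rho$ is typed, then $T\rho$ is valid and $\tau^m(T\rho)\equiv\tau^m(T)\rho$. The subterms of $T$ keep their arities and degrees. If $T$ is long, so is $T\rho$.
6. *(restricted preservation)* Reduction preserves r-validity.
7. *(long types suffice)* A valid closure whose expected types are all long is r-valid.

*Proof.* (1) After finitely many applications of $\tau$ the head is a sort. Reduction keeps this head, and a sort cannot be validly applied. So the normal form is $\lambda\vec a{:}\vec D.\star k$, and by Theorem 1(2) further applications of $\tau$ change only $k$. The rest follows from Theorem 1(2) and the equations for $\tau$.

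(2) If $\tau^m(T)\equiv\lambda x{:}W.U$, then $\kappa(T)$ starts with $\lambda x{:}\mathrm{nf}(W)$ by (1). For the converse take $m$ large. Finally, $\tau^m(T\,V)=\tau^m(T)\,V$.

(3) Apply (2) to $a_1,a_2,\dots$ in turn. This shows that $\eta(T)$ is valid and has the kind of $T$. It also shows that the inserted types of $\widehat W$ convert to the domains in $\kappa(W')$. The remaining equations follow from (1) and (2) by β-reduction.

(4) By Theorem 1(2), the condition at a node with valid components depends only on the normal forms of these components and of the environment. The replacement changes none of these normal forms. Check the nodes in post-order.

(5) Let $K$ be the environment of $T$, with declared variables $\vec x$. By (2), the term $(K.T)\,\rho(\vec x)$ is valid. It reduces to $T\rho$, and its $m$-th static type reduces to $\tau^m(T)\rho$. Apply Theorem 1(2). In particular $\kappa(T\rho)\equiv\kappa(T)\rho$, so $\eta(T\rho)\equiv\eta(T)\rho$. By induction along $K$ and Theorem 1(3), each $\rho x$ has the arity and degree of $x$.

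(6) Each application in a reduct is a copy of an earlier application. Its function part and environment have undergone only reduction or a typed substitution. By Theorem 1(2) and Clause (5), the type of the function part still converts to an abstraction.

(7) Induction on subterms in post-order, using (3), shows that every subterm has a long static type. If $B\,V$ occurs, then $\kappa(B)$ is an abstraction. Hence $\tau(B)\equiv\eta(\tau B)$ converts to an abstraction with the same domain. ∎

### 3.2 Results on Expansions

**Theorem 3 (expansions).** Let $L'$ be an expansion of a valid environment $L$. Unprimed terms below are valid in $L$, and their expansions are taken in $L'$.

1. *(simulation)* If $T\to T_1$, then every expansion of $T$ reduces to an expansion of $T_1$.
2. *(uniqueness)* If $T_1\equiv T_2$, then any expansions $T_1'$ and $T_2'$ are convertible.
3. *(types)* For every expansion $T'$ of $T$, there is a valid $U\equiv\tau(T)$ with an expansion $U'$ such that $\tau(T')\equiv\eta(U')$. In particular $\kappa(U')=\kappa(T')$.
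4. *(existence)* Every valid $T$ has an expansion.

*Proof.* (1) The redex of $T$ has a counterpart of the same form in $T'$. Contract it. The shape required by Definition 8 is stable under substitution, and validity and arities are preserved.

(2) By (1) we may assume that $T_1$ and $T_2$ are the same normal term, and we use induction on it. Only the case $\lambda x{:}W.B$ needs an argument. The hypothesis gives $W_1'\equiv W_2'$, so
$$\widehat W_1\equiv\eta(W_1')\equiv\eta(W_2')\equiv\widehat W_2 .$$
By replacement, both expansions of $B$ are valid in $L',x{:}\widehat W_1$, and the hypothesis applies to them.

(3) We use induction on the size of the closure. For a sort, take its static type. For a declared $x:W$, take $W$ and $W'$. For a defined variable or an annotation, use the hypothesis for the definition or the body. For a binder, put the binder in front of the terms obtained for its body.

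For $B\,V$, let $U_B$ and $U_B'$ be the terms obtained for $B$. They have the kinds of $B$ and $B'$, so $U_BV$ and $U_B'V'$ are valid. Moreover
$$\tau(B'V')\equiv\eta(U_B')\,V'\equiv\eta(U_B'V').$$

(4) We use induction on $T$, always choosing $\widehat W=\eta(W')$. The two conditions of Definition 4 remain to be checked.

For $©W.B$, Clauses (3) and (2) give $\tau(B')\equiv\eta(W')$, as required.

For $B\,V$, choose $m$ such that $\mathrm{nf}(\tau^mB)=\lambda x{:}D.Y$ with $D\equiv\tau(V)$. Apply (3) $m$ times, and then (1). This yields an expansion $\lambda x{:}\widehat D.Y'$ that has the kind of $B'$. Clauses (3) and (2), applied to $V$, give $\tau(V')\equiv\eta(D')\equiv\widehat D$. So $B'V'$ is valid by Theorem 2(2). ∎

### 3.3 Upper Bounds

It remains to find small inserted types whose own expected types are long. We take them from a library of λ-lifted subterms, in the sense of [Joh85].

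**Theorem 4 (upper bounds).**

1. *(the conjecture)* Every valid closure of size $n$ has an r-valid η-formulation of size $O(n^5)$.
2. *(up to conversion)* Every valid closed term of size $n$ has an r-valid βη-formulation of size $O(n^3)$.

*Proof.* Expansions change only expected types, so we may treat the closure as a closed term $M$. Fix an expansion $M'$, by Theorem 3(4). For a subterm occurrence $S$ of $M$, let $\vec x_S$ list the declared variables in scope. Let $K'_S$ be the environment of $S'$ without the inserted binders.

*The library.* We build a list $\Lambda$ of definitions, treating the occurrences in post-order, with the side term of a binder before its body. Each occurrence $S$ gets a constant $\mathsf c_S$. Each expected type $W$ also gets a constant $\mathsf e_W$, defined right after $\mathsf c_W$. We maintain that $\Lambda$ is valid, that its expected types are long, and that
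$$\mathsf c_S\equiv K'_S.S',\qquad \mathsf e_W\equiv K'_W.\widehat W .$$

Let $\rho$ map $\vec x_S$ to variables, and extend it to defined variables as in Definition 5. Put
$$[S]_\rho=\mathsf c_S\,\rho(\vec x_S),\qquad \{W\}_\rho=\mathsf e_W\,\rho(\vec x_W),$$
omitting $\rho$ when it is the identity. For typed $\rho$, these terms are valid and convert to $S'\rho$ and $\widehat W\rho$. In particular $\{W\}_\rho$ is long.

Let $\Gamma_S$ consist of the binders $\lambda x{:}\{W\}$, one for each declaration $x:W$ in scope at $S$. Under $\Gamma_S$ the identity is typed. Define $\mathsf c_S$ as follows.

| $S$ | $\mathsf c_S$ |
|---|---|
| a sort or a declared variable | $\Gamma_S.S$ |
| a variable defined as $V$ | $\Gamma_S.[V]$ |
| $T\,V$ | $\Gamma_S.[T]\,[V]$ |
| a binder or an annotation with body $T$ | $\mathsf c_T$ |

Substitution and replacement show that these definitions maintain the invariant.

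*The scan.* To define $\mathsf e_W$ we run a procedure on states $(S,\rho,\pi)$, where $\pi$ is a stack of variables. It starts at $W$ with the identity and the empty stack. It emits binders with fresh names.

| $S$ | action |
|---|---|
| $T\,V$ | emit $\delta p{=}[V]_\rho$, push $p$, go to $T$ |
| $\lambda x{:}U.T$, stack nonempty | pop $p$, map $x$ to $p$, go to $T$ |
| $\lambda x{:}U.T$, stack empty | emit $\lambda a{:}\{U\}_\rho$, map $x$ to $a$, go to $T$ |
| $\delta x{=}V.T$ or $©U.T$ | go to $T$ |
| a variable | go to the side term of its binder, restricting $\rho$ |
| a sort | stop |

Each move goes backward in post-order. So there are at most $n$ moves, and they use only constants already defined.

Let $\vec a$ be the λ-variables emitted so far. We claim that $\rho$ is typed, and that $[W]\,\vec a$ and $(S'\rho)\,\pi$ are valid and have the same kind.

- At a pop, validity gives $\tau(p)\equiv\widehat U\rho$, and the move is a β-step.
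- When $\lambda a$ is emitted, the common kind has domain $\widehat U\rho$ up to conversion. Both terms can therefore be applied to $a$.
- At a declared variable $x:U$, we have $\kappa(\rho x)=\kappa(\widehat U\rho)=\kappa(U'\rho)$, and Theorem 2(2) applies.
- The other moves replace subterms of $(S'\rho)\,\pi$ by convertible valid terms.

At the final sort, validity forces $\pi$ to be empty, so $[W]\,\vec a$ has kind $\star$. Let $I$ be the list of emitted binders. Then $I.[W]\,\vec a$ is valid and converts to $\eta(W')\equiv\widehat W$. We put $\mathsf e_W=\Gamma_W.I.[W]\,\vec a$.

There are $O(n)$ constants, each with $O(n)$ binders of size $O(n)$. Hence $\Lambda$ has size $O(n^3)$.

(1) Let $\lambda a_k{:}\{U\}_\rho$ be the $k$-th abstraction emitted for $W$, and let $I_k$ list the abbreviations emitted before it. In $M'$, replace the $k$-th inserted type of $\widehat W$ by
$$\Lambda.\,I_k.\,\{U\}_\rho .$$
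Here $\vec x_W$ and $a_1,\dots,a_{k-1}$ refer to the binders of $M'$, whose types convert to those used in the scan. The new term is therefore valid, long, and convertible with the old one.

Do this for all $W$ and $k$. The result is valid by replacement, and r-valid by Theorem 2(7). It contracts to $M$. It has at most $n^2$ inserted types, each of size $O(n^3)$.

(2) The term $\Lambda.\mathsf c_M$ is r-valid by Theorem 2(7), and it converts to $M'$. By Theorem 3(1), $M'$ reduces to a valid term that contracts to $\mathrm{nf}(M)$. Theorem 5(2), whose proof is independent of the present one, shows that $\mathrm{nf}(M')$ is η-equivalent to $\mathrm{nf}(M)$. ∎

Both constructions respect a given parameter $g$. Each new argument is a declared variable or has the $g$-degree of an argument of $M$. A function part of $g$-degree $0$ has a sort as its head, so $m=0$ works for it whenever $m=1$ does.

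### 3.4 Results on η-Contraction

On raw terms, β and η do not commute, because $\lambda a{:}A'.(\lambda x{:}A.B)\,a$ can retain either $A$ or $A'$ [Ned73]. Validity removes this difficulty. Induction through subterms and types, as used below, goes back to [Vri94] and also underlies [DHW93].

The relation $T\Rightarrow S$ is generated by two rules:

- **(c)** $T$ and $S$ are the same atom, or have the same top constructor and related components;
- **(i)** $\lambda a{:}A.C\Rightarrow S$ if $C\Rightarrow S\,a$ and $a$ is not free in $S$.

In rule (i) we call the abstraction *inserted* and its type $A$ *erased*.

**Theorem 5 (contraction to a normal term).** Let $S$ be normal and η-normal, in an environment of declarations.

1. *(shape)* Let $N\Rightarrow S$ with $N$ normal. If $S$ is an abstraction, then the last rule is (c). If $S=\xi\,V_1\dots V_k$ with $\xi$ an atom, then $N=\lambda b_1\dots\lambda b_s.\ \xi\,V_1'\dots V_k'\,Z_1\dots Z_s$, with $V_i'\Rightarrow V_i$ and $Z_i\Rightarrow b_i$.
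2. *(normalization)* If $T$ is valid and $T\Rightarrow S$, then $\mathrm{nf}(T)\Rightarrow S$.

*Proof.* (1) Any other use of rule (i) on the spine puts an abstraction of $N$ in function position.

(2) Fix $g$ such that $T$ is $g$-valid, and use induction along Theorem 1(4). If $T$ is not normal, it suffices to find a step $T\to T_1$ with $T_1\Rightarrow S$.

Fix a derivation of $T\Rightarrow S$. If some erased type is not normal, reduce inside it. Otherwise, $T$ has a redex $R=(\lambda x{:}A.B)\,V$ outside the erased types. Its judgment is $R\Rightarrow S_1V_0$, with premises $\lambda x{:}A.B\Rightarrow S_1$ and $V\Rightarrow V_0$. We contract $R$.

If $\lambda x$ is inserted, then $B\Rightarrow S_1\,x$. So $B[V/x]\Rightarrow S_1V_0$, and we are done.

Otherwise $S_1=\lambda x{:}A_0.B_0$, with $A\Rightarrow A_0$ and $B\Rightarrow B_0$. Every right-hand side in the derivation is a subterm of $S$ or an inserted variable, applied to zero or more inserted variables. Since $S$ is normal, $S_1$ is a subterm of $S$ and $V_0$ is an inserted variable $a$. This variable was introduced by a judgment $\lambda a{:}A'.C\Rightarrow S_1$ with premise $C\Rightarrow S_1\,a$.

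Contracting $R$ turns $C$ into a term $C_1$. Replace $S_1\,a$ by $B_0[a/x]$ in the judgments between $C$ and $R$. This gives $C_1\Rightarrow B_0[a/x]$. It therefore suffices to prove $A'\Rightarrow A_0$, since then $\lambda a{:}A'.C_1\Rightarrow S_1$ by rule (c).

We have $V\Rightarrow a$, and $\tau(V)$ is $V$ with its head $a$ replaced by the normal term $A'$. Hence $\tau(V)\Rightarrow A'\Rightarrow A_1$, where $A_1$ is the η-normal form of $A'$. The induction hypothesis applies to $A$. It also applies to $\tau(V)$, because the argument $V$ has positive $g$-degree. It gives
$$\mathrm{nf}(A)\Rightarrow A_0,\qquad \mathrm{nf}(\tau V)\Rightarrow A_1 .$$
The two left-hand sides are equal, since $R$ is valid. So $A_1=A_0$. ∎

### 3.5 Results on the Hard Closures

Put $B_j=\lambda c_1{:}\star\dots\lambda c_n{:}\star.\ a_j\,c_1\dots c_n$, and let $\Theta$ be the list
$$a_0{:}H,\quad a_1{:}B_0,\quad\dots,\quad a_n{:}B_{n-1}.$$

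**Theorem 6 (forced expansions).** Consider a normal r-valid closure.

1. *(chains)* Suppose it has binders $x_{i+1}{:}W_i$ with $W_i\Rightarrow x_i$ for $0\le i<n$, and the arity of $x_0$ takes $r$ arguments. If $x_n$ occurs applied to $r$ arguments, then every $W_i$ starts with $r$ abstractions.
2. *(the hard term)* Suppose its first entries contract to those of $K_n$, and it has a subterm $N\Rightarrow G$. Then
$$N=q\,\bigl(\lambda y_0{:}(\lambda\Theta.\,a_n v^n).\ \lambda y_1{:}Y_0\dots\lambda y_n{:}Y_{n-1}.\ y_n\,\vec U\bigr),\qquad Y_d=\lambda\Theta.\ y_d\,\vec Z_d, \tag{$*$}$$
for some lists of arguments $\vec U$ and $\vec Z_d$.

*Proof.* (1) All the $x_i$ have the same arity. By Theorem 5(1), $W_i=\lambda b_1\dots\lambda b_s.\,x_i\,Z_1\dots Z_s$ with $s\le r$. Suppose $x_{i+1}V_1\dots V_r$ occurs and $s<r$. Then the type of $x_{i+1}V_1\dots V_s$ has a normal form $x_i\cdots$ that is not an abstraction, contrary to r-validity. So $s=r$, and $x_i$ occurs applied to $r$ arguments. Descend on $i$.

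(2) By Theorem 5(1), only the expected types in the chains of $E$ and $F$ can be expanded at the top, apart from the arguments $u_j$. By (1), these expected types are expanded fully.

In the chain of $E$, induction on $j$ gives $\kappa(a_j)=H$. The arguments of $a_j$ thus have type $\star$ and are not expanded, so the type of $a_{j+1}$ is $B_j$. Hence $\kappa(y_0)=\lambda\Theta.\star$.

Assume $\kappa(y_d)=\lambda\Theta.\star$, and write $Y_d=\lambda a_0{:}A_0\dots\lambda a_n{:}A_n.\ y_d\,Z_0\dots Z_n$. Validity gives
$$\tau(Z_0)\equiv H,\qquad \tau(Z_{j+1})\equiv\lambda\vec c{:}\star.\ Z_j\,\vec c .$$
Each $Z_j\Rightarrow a_j$ has the arity of $H$, so $Z_j=\lambda c_1\dots\lambda c_s.\,a_j\,c_1\dots c_s$ for some $s$. In particular $Z_j\,\vec c\equiv a_j\,\vec c$.

For $1\le k\le s$, r-validity says that $\tau(a_j)\,c_1\dots c_{k-1}$ converts to an abstraction whose domain is the type of $c_k$. It therefore converts to $\lambda c_k.\,\tau(a_j)\,c_1\dots c_k$. It follows that $\tau(Z_j)\equiv\tau(a_j)=A_j$.

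Thus $A_0=H$ and $A_{j+1}=B_j$. So $Y_d$ has the stated form, and $\kappa(y_{d+1})=\lambda\Theta.\star$. ∎

### 3.6 Lower Bounds

The term $(*)$ contains a copy of $B_j$ inside each $Y_d$. A compressed term might share one text for all these copies. We show that every use of such a text needs $j+1$ applications of its own, one for each of $a_0,\dots,a_j$. Only $a_j$ occurs in $B_j$, but the others occur in its iterated types.

Call an occurrence of a free variable *exposed* if all the subterms containing it have the degree of that variable.

**Theorem 7 (limits of sharing).** Work in an environment of declarations.

1. *(exposure)* If a variable has an exposed occurrence in a reduct of a valid term $U$, then it has one in $U$.
2. *(cubic bound)* Let $X$ be valid with $\mathrm{nf}(X)=\lambda\Delta.N$, where $\Delta$ is a possibly empty list of declarations, $N$ has the form $(*)$, and $\deg q=1$. Then $X$ has size at least $n^2(n+1)/2$.

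*Proof.* (1) Consider one step, which preserves degrees. The claim is immediate if the occurrence is outside the contractum, or if the step removes an annotation. Otherwise the occurrence lies in a contractum $B[V/x]$. The redex has the degree of this contractum, and so does its abstraction in the case of β. The occurrence comes from $B$ or from a copy of $V$. The subterms of $B$ or $V$ that contain it have kept their degrees. So it was exposed before the step.

(2) *The machine.* We evaluate $X$ with Krivine's machine, continued under abstractions [Kri07, Cré07]. A *thunk* $(S,\rho)$ consists of an occurrence $S$ of $X$ and a *binding* for each binder of $X$ in whose scope $S$ lies. A binding is a thunk or an *output variable*. The *value* $S\rho$ is obtained by substituting recursively. A *run* starts from a thunk and an empty stack, and proceeds as follows.

- At $T\,V$, push $(V,\rho)$ and go to $T$.
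- At $\lambda x{:}W.T$ with a nonempty stack, pop a thunk, bind $x$ to it, and go to $T$.
- At $\lambda x{:}W.T$ with an empty stack, *output* a fresh variable declared with type $W\rho$, bind $x$ to it, and go to $T$.
- At $\delta x{=}V.T$, bind $x$ to $(V,\rho)$ and go to $T$.
- At $©W.T$, go to $T$.
- At a variable bound to a thunk, go to that thunk. At any other atom, stop.

Consider the current value applied to the values on the stack. Each move leaves this term unchanged, contracts a redex on its spine, or passes under its leading abstraction. Moves of the first sort decrease the current thunk. So a run terminates, outputs the leading binders of the normal form, and stops at its head with the arguments on the stack.

Bindings are made at valid redexes or to variables of the right type. Hence all the substitutions are typed. By Theorem 2(5), all the occurrences visited in one run have the same degree.

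For $0\le d,j<n$ we perform four successive runs.

| run | starts from | degree |
|---|---|---|
| $R$ | $X$ | $1$ |
| $R'$ | the argument of $q$ left by $R$ | $2n+2$ |
| $R_d$ | the type of $y_{d+1}$ output by $R'$, with normal form $Y_d$ | $\gamma_d=n+2+d$ |
| $R_{d,j}$ | the type of $a_{j+1}$ output by $R_d$, with normal form $B_j$ | $j+1$ |

*Private occurrences.* Call an occurrence of $X$ *$d$-private* if it lies in the body of an abstraction of degree $\gamma_d$. Let $\mathcal P_{d,j}$ be the set of $d$-private occurrences visited in $R_{d,j}$.

These sets are pairwise disjoint. Indeed, the degree of a member determines $j$. Moreover, each abstraction whose body contains that member has received a binding. It was therefore visited in one of the four runs, and has degree $1$, $2n+2$, $\gamma_d$ or $j+1$. None of these equals $\gamma_{d'}$ for $d'\ne d$. So the member also determines $d$.

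It now suffices to prove $|\mathcal P_{d,j}|\ge j+1$ and to sum over $d$ and $j$. Fix $d$ and $j$. Call an occurrence *public* if it is not $d$-private, and call a thunk public if its occurrence is.

The run $R_{d,j}$ outputs $n$ binders. They come from abstractions of $n$ different arities, hence from $n$ different occurrences. If all of these are $d$-private, we are done. Otherwise, one of them is output at a public thunk $(P,\sigma)$, where
$$\mathrm{nf}(P\sigma)=\lambda c_k\dots\lambda c_n.\ a_j\,c_1\dots c_n .$$
We claim that, for each $0\le i\le j$, the set $\mathcal P_{d,j}$ then contains an application whose argument has degree $i+1$. These are $j+1$ different occurrences.

*Proof of the claim.* Suppose it fails for $i$. Note that $\deg a_i=i+1$. Call a term *safe* if $a_i$ has no exposed occurrence in it. We use the following observation.

> (†) If $U$ is valid in the environment of $S$, and the bindings of $(S,\rho)$ for variables of degree $i+1$ have safe values, then $U\rho$ is safe.

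Indeed, the output variable $a_i$ does not occur in $U$. An exposed occurrence in $U\rho$ would lie in the value of a variable of degree $i+1$, and would be exposed in that value.

We show, by induction on the time at which it was made, that each binding for a variable of degree $i+1$ in a public thunk has a safe value. Its binder is public and is not an abstraction of degree $\gamma_d$. There are three cases.

- The binding was made in $R$ or $R'$. Then $a_i$ did not exist yet.
- The binder is an abbreviation. Then the binding is a public thunk whose own bindings are older, and (†) applies.
- The binder is an abstraction visited later than $R'$. It was not visited in $R_d$, because of its degree, so it was visited in $R_{d,j}$. The binding is either an output variable other than $a_i$, or a thunk pushed in $R_{d,j}$ by an application with an argument of degree $i+1$. By our supposition that application is public. So is its argument, and (†) applies.

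Now take $U=\tau^{j-i}(P)$. By (†), the term $U\sigma$ is safe. But $U\sigma\equiv\tau^{j-i}(P\sigma)$ by Theorem 2(5), and $\tau(a_{l+1}\,\vec c)\equiv a_l\,\vec c$ for every $l<j$. Hence
$$\mathrm{nf}(U\sigma)=\lambda c_k\dots\lambda c_n.\ a_i\,c_1\dots c_n,$$
in which $a_i$ is exposed. This contradicts Clause (1). ∎

**Theorem 8 (lower bounds).**

1. *(up to conversion)* Every r-valid βη-formulation of $M_n$ has size at least $n^3/2$.
2. *(up to η)* Every r-valid η-formulation of $\langle L_n,\ x_n\,w^n\rangle$ has size at least $n^5/2$.

*Proof.* (1) The normal form of the formulation is r-valid by Theorem 2(6), and it contracts to $M_n$. Apply Theorems 5(1), 6(2) and 7(2).

(2) Normalize the entries and the term of the formulation. The result is r-valid. By Theorem 5(2), its components contract to those of the hard closure.

By Theorem 5(1), the normal type of $z$ is unchanged. The normal type of $x_0$ has the form $\lambda\vec b.\ z\,N\,\vec b$ with $N\Rightarrow G$, and $N$ has the form $(*)$ by Theorem 6(2). Since $N$ has arity $o$, arguments of type $N$ are not expanded. Validity then gives, by induction on $i$,
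$$\kappa(x_i)=\lambda b_1{:}N\dots\lambda b_n{:}N.\star .$$
By Theorem 6(1), the normal types of $x_1,\dots,x_n$ each start with $n$ abstractions.

Return to the formulation itself. Let $\mathrm{ld}(X)$ be the number of leading abstractions of $\mathrm{nf}(X)$. We claim that a valid $X\Rightarrow x_i\,b_1\dots b_k$ has at least $\mathrm{ld}(X)$ disjoint subterms with normal form $N$, each in an environment of declarations. We use induction on $X$.

- If $X=x_i$, then $\mathrm{ld}(X)=0$.
- If $X=C\,V$, then $C\Rightarrow x_i\,b_1\dots b_{k-1}$. By Theorem 5, the head of $\mathrm{nf}(C)$ is the free variable $x_i$. So $\mathrm{ld}(X)\le\mathrm{ld}(C)$, and the subterms found in $C$ suffice.
- If $X=\lambda b{:}A.C$, then $C\Rightarrow x_i\,b_1\dots b_k\,b$. By Theorem 5, argument $k+1$ of $x_i$ in $\mathrm{nf}(C)$ contracts to $b$. It has type $N$, so it equals $b$, and $A\equiv N$. Add $A$ to the subterms found in $C$.

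The types of $x_1,\dots,x_n$ thus contain $n^2$ disjoint valid subterms with normal form $N$. Each has size at least $n^3/2$ by Theorem 7(2). ∎

### 3.7 Results on Inhabitation

A valid closed term $P$ *inhabits* $M$ if $\tau(P)\equiv M$. Let $M=L.\,p\,(x\,v)$, where
$$L=\ v{:}\star,\quad y:\lambda c{:}\star.\star,\quad x:\lambda c{:}\star.\,y\,c,\quad p:\lambda w{:}(y\,v).\star,\quad f:\lambda z{:}y.\,p\,(z\,v).$$
This term is valid. Only $z\,v$ needs the extended condition.

**Theorem 9 (failure of conservativity).**

1. *(before the repair)* No valid closed term inhabits $M$.
2. *(after any repair)* Every r-valid η-formulation or βη-formulation of $M$ has an r-valid inhabitant.

*Proof.* (1) An inhabitant may be taken normal. It then has the form $\Delta.\,\xi\,\vec V$, where $\xi$ is an atom and $\Delta$ is an initial part of $L$. The normal type of $\xi\,\vec V$ has head $p$. This forces $\xi=f$, so $\Delta=L$ and there is one argument $V$, with $\tau(V)\equiv y$.

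The term $V$ is not an abstraction, since its type is not one. Its type has head $y$, so its own head is $x$. But $x$ has type $\lambda c{:}\star.\,y\,c$, and $x\,V_1$ has type $y\,V_1$. Neither converts to $y$.

(2) By Theorems 2(6) and 5(2), the normal form of the formulation is r-valid and contracts to the η-normal form of $M$. By Theorem 5(1), it can differ from $M$ only in the types of $x$ and $z$. Each of these is $y$ or $\lambda c{:}\star.\,y\,c$. Since $x\,v$ and $z\,v$ are r-valid, both are the latter. Write this normal form as $L'.\,p\,(x\,v)$. Then $L'.\,f\,x$ is an r-valid inhabitant. ∎

## 4 Conclusion and Future Work

The extended applicability condition of λδ can always be traded for η-expansions. By Theorems 4 and 8, the worst-case size is $\Theta(n^5)$, or $\Theta(n^3)$ if conversion is allowed as well. Theorem 9 bears on the question in [Gui14] about the logical meaning of these expansions: they can create inhabitants, however they are chosen.

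Unfolding the inserted abbreviations preserves r-validity, so the conjecture also holds within the fragment without abbreviations. We do not know whether polynomial size is possible there. Our hard closures use a number of degrees linear in $n$, and the exact cost for boundedly many degrees remains open. Unlike the results imported in Theorem 1, the proofs given here have not been machine-checked.
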